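# Counting XOR-Free Functions in Nominal Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes cannot represent a function that contains a 2-XOR or a diagonal 2-XOR. This paper determines how many functions pass these tests. On $n$ attributes with $m$ values each, $2^{(1+o(1))m^n/(2m-1)}$ functions contain no 2-XOR. If diagonal 2-XORs on up to $d$ attributes are also excluded, the denominator becomes $d(m-1)+1$, and this formula holds exactly when $d=o(\sqrt n)$. As a consequence, almost every function without a 2-XOR requires an Augmented Naive Bayes in which some node has at least $n-8$ parents, while $n-2$ parents always suffice.

## 1. Introduction

A classifier on nominal attributes $A_1,\dots,A_n$ gives each example $x=(x_1,\dots,x_n)$ a label $+$ or $-$. An Augmented Naive Bayes (ANB) does this with a directed acyclic graph on the attributes. It answers $+$ iff

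$$\frac{p(+)}{p(-)}\prod_{i=1}^n\frac{p(x_i\mid x_{pa(i)},+)}{p(x_i\mid x_{pa(i)},-)}\ge 1, \tag{1}$$

where $pa(i)$ is the set of parents of $A_i$, not counting the class. We take all probabilities to be positive. Naive Bayes has no arcs between attributes, and Tree Augmented Naive Bayes (TAN) allows one parent per attribute.

Zhang and Ling (2001) measured the complexity of a function by the largest XOR it contains. They showed that a 2-XOR, or a diagonal 2-XOR, rules out Naive Bayes, and that a 3-XOR rules out TAN. Ling and Zhang (2002) extended this to any number of parents. Later work described the representable functions algebraically (Jaeger, 2003; Varando et al., 2015), and the second of these papers bounded their number.

A natural question is how much the XOR tests exclude: how many functions pass them? For binary attributes, Zhang and Ling gave a formula for the chance that a random function contains a 2-XOR. It equals $1-(7/8)^{\binom n2 2^{n-2}}$, and so treats overlapping subfunctions as independent. For $n\ge7$ it would leave fewer than one function without a 2-XOR. In fact all monotone functions pass, and with $m$ values per attribute there are $2^{\Theta(m^n/\sqrt n)}$ of them (Kleitman, 1969; Falgas-Ravry et al., 2023).

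We show that the true exponent is a positive fraction of $m^n$, and we find the fraction for every $m$. We do the same when diagonal 2-XORs are excluded from all subfunctions on at most $d$ attributes. For binary attributes these classes are the $d$-locally monotone functions, whose structure was studied by Couceiro et al. (2012).

The smallest case, $m=d=2$, can be assembled from known results. Adding parity to a function turns a 2-XOR into a constant square. Kostochka (1976) found the smallest sets that meet every square of the hypercube, and Falgas-Ravry et al. (2016) convert such extremal results into counts. To our knowledge, all other cases are new.

Section 2.1 states the main theorem. We prove its lower bound in Section 2.2, and its upper bound first for fixed $d$ (Section 2.3) and then for growing $d$ (Section 2.4). Section 2.5 draws the consequences for ANB, and Section 3 lists open questions.

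## 2. The Number of XOR-Free Functions

Throughout, $m\ge2$ is fixed and $n\to\infty$. Implied constants may depend on $m$, and $\log$ has base 2.

### 2.1 The Span of an XOR

Let $[m]=\{0,\dots,m-1\}$ and $N=m^n$. The *distance* between two points of $[m]^n$ is the number of attributes on which they differ. Points at distance 1 are *neighbours*.

A *subgrid* with direction set $I$ is obtained by fixing all attributes outside $I$, and its dimension is $|I|$. A *subfunction* is a restriction to a subgrid. An *$i$-line* is a subgrid with $I=\{i\}$. The distance between two $i$-lines is the number of fixed attributes on which they differ.

Given $f:[m]^n\to\{+,-\}$, the *positive set* of an $i$-line is the set of values of $A_i$ labelled $+$ on it. The line *puts $u$ above $v$* if this set contains $u$ but not $v$.

**Definition 1** *A function contains an XOR of span $j$ if there are two $i$-lines at distance $j-1$, one putting some value $u$ above some value $v$, and the other putting $v$ above $u$. We write $\mathcal F(n,d)$ for the set of functions on $[m]^n$ with no XOR of span at most $d$.*

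An XOR of span 2 is a 2-XOR. An XOR of span $j$ is a diagonal 2-XOR, in Zhang and Ling's sense, of a $j$-dimensional subfunction. Equivalently, $f\in\mathcal F(n,d)$ iff any two parallel lines at distance at most $d-1$ have nested positive sets.

**Theorem 1** *Let $2\le d=d(n)\le n$. Then*

$$\log|\mathcal F(n,d)|=(1+o(1))\,\frac{m^n}{d(m-1)+1}$$

*holds if and only if $d=o(\sqrt n)$. For $d\ge\sqrt n$, we have $\log|\mathcal F(n,d)|=\Theta(m^n/\sqrt n)$.*

The proof uses partly specified functions.

**Definition 2** *A template is a map $T:[m]^n\to\{-1,0,1\}$. Points with $T=0$ are free. A completion of $T$ labels the free points arbitrarily and the others by the sign of $T$. A template is safe for a class if all its completions belong to the class.*

### 2.2 Lower Bound

Put $q=d(m-1)+1$ and $|x|=x_1+\dots+x_n$. We leave every $q$-th level of $|x|$ free, and alternate the label between successive gaps. Periodic sets of levels are standard in hypercube extremal problems (Johnson & Talbot, 2010). Table 1 gives an example.

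*Table 1. A safe template for $m=3$ and $d=2$.*

| level mod 10 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| label | free | + | + | + | + | free | − | − | − | − |

**Lemma 1** *Some template that is safe for $\mathcal F(n,d)$ has at least $(1+\rho)N/q$ free points, where*

$$\rho=\Big|\frac1m\sum_{v\in[m]}\omega^v\Big|^n,\qquad \omega=\exp(2\pi\sqrt{-1}/q).$$

*The same template has $\Omega(N/\sqrt n)$ free points.*

**Proof:** Let $P_j$ be the fraction of points with $|x|\equiv j \pmod q$, and choose $c$ to maximize $P_c$. Write $|x|-c=aq+t$ with $0\le t<q$. Set $T(x)=0$ if $t=0$, and $T(x)=(-1)^a$ otherwise.

On a $d$-dimensional subgrid, $|x|$ takes $q$ consecutive values. Exactly one of these levels is free, the levels above it have one sign, and those below have the other. So every completion is increasing or decreasing on the subgrid. An XOR of span at most $d$ would lie in such a subgrid, and hence $T$ is safe.

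Since $\sum_{j=0}^{q-1}\omega^j=0$,

$$\rho=\Big|\sum_jP_j\omega^j\Big|=\Big|\sum_j(P_c-P_j)\omega^j\Big|\le qP_c-1.$$

Finally, Chebyshev's inequality shows that some single level has $\Omega(N/\sqrt n)$ points, and $P_cN$ is at least this large. □

### 2.3 Upper Bound for Fixed Span

Nominal values have no given order, and a function in $\mathcal F(n,d)$ may order them differently in different places. The next lemma therefore lets each point carry its own vector of ranks, about whose distribution nothing is assumed. It combines the random chain argument of Lubell (1966) with the billiard table experiment of Bayes (1763).

Vectors are compared coordinatewise. An *antichain* is a list of distinct, pairwise incomparable vectors.

**Lemma 2** *Let $S\subseteq[m]^n$. Give each $s\in S$ a vector $r(s)\in[m]^n$ and a set $B(s)$ of at most $K$ directions. Suppose that for every $k$-dimensional subgrid $Q$, with direction set $I$, the vectors*

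$$r(s)|_I\qquad(s\in S\cap Q,\ B(s)\cap I=\emptyset)$$

*form an antichain. If $k\ge1$ and $m(K+k)<n$, then*

$$|S|\le\frac{N}{k(m-1)+1}\Big(1-\frac{m(K+k)}{n}\Big)^{-k}.$$

**Proof:** Let $D=k(m-1)$. Draw $\theta$ and $\xi_{ij}$, for $1\le i\le k$ and $1\le j\le m-1$, independently and uniformly from $[0,1]$. Let $Z_i$ be the number of $j$ with $\xi_{ij}<\theta$.

The relative order of the $\xi_{ij}$ determines a chain of $D+1$ possible values of $Z=(Z_1,\dots,Z_k)$. Given that order, $\theta$ is equally likely to take each of the $D+1$ positions among them. So $Z$ lies in any given antichain with probability at most $1/(D+1)$.

Given $\theta$, the $Z_i$ are independent, with distribution

$$b_\theta(a)=\binom{m-1}{a}\theta^a(1-\theta)^{m-1-a}.$$

The argument above with $k=1$ shows that $\int_0^1b_\theta(a)\,d\theta=1/m$ for every $a\in[m]$.

There are at most $n^k$ ordered $k$-tuples $I$ of distinct directions, and $N/m^k$ subgrids for each. Summing the antichain bound over all of them gives

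$$\sum_{s\in S}\int_0^1\sum_{I:\,I\cap B(s)=\emptyset}\ \prod_{i\in I}b_\theta(r_i(s))\,d\theta\le\Big(\frac nm\Big)^k\frac N{D+1}. \tag{2}$$

Fix $s$, and put $Y(\theta)=\sum_{i=1}^nb_\theta(r_i(s))$. Then $\int_0^1Y(\theta)\,d\theta=n/m$, whatever $r(s)$ is.

Sum over the entries of $I$ one at a time. At each step at most $K+k$ directions are unavailable, and each contributes at most 1 to $Y$. So the integrand in (2) is at least $\max(Y(\theta)-K-k,0)^k$. By Jensen's inequality, its integral is at least $(n/m-K-k)^k$. Substituting in (2) proves the lemma. □

**Lemma 3** *For fixed $d\ge2$, every template that is safe for $\mathcal F(n,d)$ has at most $(1+o(1))N/q$ free points.*

**Proof:** Let $S$ be the set of free points of a safe template $T$. For $s\in S$, let $r_i(s)$ count the points with $T=-1$ on the $i$-line through $s$. Let $B(s)$ be the set of directions in which $s$ has a free neighbour.

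If $B(s)$ contained two directions, some rectangle would have three free corners. It could then be completed to a 2-XOR. Thus $|B(s)|\le1$.

Take a $d$-dimensional subgrid $Q$ with direction set $I$, and let $i\in I$. Each $i$-line of $Q$ gives two sets of values, $\{T>0\}$ and $\{T\ge0\}$. Any two of these sets are nested. This is clear for sets from one line, and sets from two different lines are positive sets of a common completion.

We can therefore order the values of $A_i$ so that all these sets are final segments. Do this for every $i\in I$. Then $T$ is nondecreasing on $Q$ in the product order.

If $s\in S\cap Q$ and $B(s)\cap I=\emptyset$, then $s$ is the only free point on each of its lines in $Q$. Hence $r_i(s)$ is the position of $s_i$ in the order, counted from 0. Suppose two distinct such points satisfy $r(s)|_I\le r(s')|_I$. Then $s<s'$, so all points between them are free. One of these is a neighbour of $s$ in $Q$, a contradiction.

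Lemma 2 now applies with $k=d$ and $K=1$. □

We next pass from templates to functions. Falgas-Ravry et al. (2016) prove results of this kind with hypergraph containers. We give a direct proof for our setting, using the idea that revealing a few random variables makes the others nearly independent (Montanari, 2008; Raghavendra & Tan, 2012).

**Lemma 4** *Let $\mathcal P_n$ be nonempty classes of functions on $[m]^n$, closed under permuting attributes and taking subfunctions. Let $\sigma(k)$ be the largest number of free points in a template safe for $\mathcal P_k$. Then, for every $k$,*

$$\limsup_{n\to\infty}\frac{\log|\mathcal P_n|}{m^n}\le\frac{\sigma(k)}{m^k}.$$

**Proof:** Put $M=m^k$. Let $f$ be uniform on $\mathcal P_n$, and write $f_X$ for its restriction to $X$. Choose a random point and $k$ random distinct directions. Let $Q_j$ be the subgrid through that point along the first $j$ directions.

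Let $R_t$ contain each point independently with probability $t$, and define

$$g_j(t)=\mathbb E\,H(f_{Q_j}\mid f_{R_t}).$$

The Shannon entropy is computed for fixed $Q_j$ and $R_t$, and then averaged over them. Each $g_j$ is nonincreasing, with values in $[0,M]$.

Fix $0<\varepsilon<1$ and a positive integer $L$, and put $\delta=\varepsilon/L$. By telescoping, some $t\in\{0,\delta,\dots,\varepsilon-\delta\}$ satisfies

$$\sum_{j=0}^{k-1}\big(g_j(t)-g_j(t+\delta)\big)\le kM/L. \tag{3}$$

The subgrid $Q_{j+1}$ consists of $m$ parallel copies of $Q_j$, and $Q_j$ is a uniformly random one of them. Writing $W=Q_{j+1}\setminus Q_j$, the chain rule gives

$$g_{j+1}(t)\ge m\,\mathbb E\,H(f_{Q_j}\mid f_{R_t\cup W}).$$

Given $Q_j$, the $n-j$ possibilities for $W$ are disjoint sets of equal size, less than $M$. Let $R'$ be an independent copy of $R_\delta$. It contains one of these sets with probability at least $1-(1-\delta^M)^{n-j}=1-o(1)$.

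On that event, choose uniformly among the sets it contains. By symmetry, the chosen set is distributed as $W$ and is independent of $R_t$. Conditioning on all of $R_t\cup R'$ can only lower the entropy, and this union is distributed as $R_{t'}$ with $t'\le t+\delta$. Therefore

$$g_{j+1}(t)\ge m\,g_j(t+\delta)-o(1).$$

Iterating and using (3), we get

$$Mg_0(t)-g_k(t)\le kM^2/L+o(1). \tag{4}$$

For a distribution $\mu$ on $\mathcal P_k$, let $\Sigma(\mu)$ be the sum of the entropies of its $M$ labels. Let $\Delta(\mu)=\Sigma(\mu)-H(\mu)\ge0$. If $\Delta(\mu)=0$, the labels are independent. The support of $\mu$ is then the set of completions of a safe template, so $\Sigma(\mu)\le\sigma(k)$.

Thus the continuous function $\Delta$ is bounded away from zero on the compact set where $\Sigma\ge\sigma(k)+\varepsilon$. So there is a constant $C$, independent of $n$ and $L$, with

$$\Sigma(\mu)\le\sigma(k)+\varepsilon+C\Delta(\mu)\quad\text{for all }\mu.$$

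Apply this to the conditional distribution of $f_{Q_k}$ given $f_{R_t}$, and average. By (4),

$$Mg_0(t)\le\sigma(k)+\varepsilon+CkM^2/L+o(1).$$

Finally, $\log|\mathcal P_n|=H(f)\le\mathbb E|R_t|+Ng_0(t)\le\varepsilon N+Ng_0(t)$. Let $n\to\infty$, then $L\to\infty$, and then $\varepsilon\to0$. □

For $\mathcal P_n=\mathcal F(n,d)$, Lemma 3 gives $\limsup_k\sigma(k)/m^k\le1/q$. Lemmas 1 and 4 therefore prove Theorem 1 for every fixed $d$.

### 2.4 Upper Bound for Growing Span

When $d$ grows, an error of $o(N)$ is too large. We instead encode $f$ by a version of the algorithm of Kleitman and Winston (1982). We run it in two rounds, as Balogh et al. (2016) do for antichains. The extra step here is a short summary of the local orders.

**Lemma 5** *Uniformly for $9\le d\le\sqrt n$,*

$$\log|\mathcal F(n,d)|\le\frac{N}{(d-8)(m-1)+1}\exp\big(O(d^2/n)+o(1)\big).$$

**Proof:** *The summary.* Fix a set of $O(N\log n/n^2)$ centres such that each point $x$ is within distance 2 of a centre $z(x)$. Such a set exists because a ball of radius 2 has $b=\Theta(n^2)$ points: pick each point with probability $(\ln b)/b$, and add those left uncovered.

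Let $f\in\mathcal F(n,d)$. For each centre $z$, direction $i$ and pair $u\ne v$, record whether some $i$-line passing within distance 2 of $z$ puts $u$ above $v$. This takes $O(N\log n/n)$ bits.

Let $y$ be a neighbour of $x$ in direction $i$. Call $y$ *upper for $x$* if "$x_i$ above $y_i$" is not recorded at $z(x)$. Call it *lower for $x$* if "$y_i$ above $x_i$" is not recorded there.

The line through $x$ and $y$ passes within distance 2 of $z(x)$. So $f(y)\ge f(x)$ when $y$ is upper, and $f(y)\le f(x)$ when $y$ is lower. Every neighbour is upper or lower, possibly both, since otherwise $f$ would contain an XOR of span at most 5.

*The algorithm.* A decoder who knows the summary keeps a set $U$ of points with unknown labels, initially all points. A round with parameter $K$ repeats the following steps, with choices made by a fixed rule, until none applies.

1. If $x\in U$ has a neighbour outside $U$ that is upper and negative, or lower and positive, deduce $f(x)$ and remove $x$.
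2. If $x\in U$ has at least $K$ upper neighbours in $U$, ask whether $f(x)=+$, and remove $x$. If the answer is yes, those neighbours are positive, so remove them too.
3. Do likewise for lower neighbours, asking whether $f(x)=-$.

*The points left after a round.* For $x\in U$, let $B(x)$ be the set of directions in which $x$ has a neighbour in $U$. Then $|B(x)|<2K$. Let $r_i(x)$ count the negative points other than $x$ on its $i$-line. We claim that the antichain condition of Lemma 2 holds for $S=U$ and every $k\le d-8$.

Take a $k$-dimensional subgrid $Q$ with direction set $I$, and let $i\in I$. Any two $i$-lines passing within distance 4 of $Q$ are at distance at most $4+(k-1)+4\le d-1$. So we can order the values of $A_i$ to make the positive sets of all these lines final segments. In the resulting product order, $f$ is nondecreasing on $Q$.

Let $x\in U\cap Q$ with $B(x)\cap I=\emptyset$, and let $y$ be a neighbour of $x$ in direction $i\in I$. Then $y\notin U$. If $y$ is positive, it is not lower for $x$, because step 1 does not apply. So a line within distance 2 of $z(x)$, and hence within distance 4 of $x$, puts $y_i$ above $x_i$. Thus $y>x$. Similarly, $y<x$ if $y$ is negative. It follows that $r_i(x)$ is the position of $x_i$ in the order.

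Suppose two such points satisfy $x<x'$. They are not neighbours, so they differ in two directions $i,j\in I$. Obtain $y$ from $x$ by changing coordinate $i$ to $x'_i$. Obtain $y'$ from $x'$ by changing coordinate $j$ to $x_j$. Then $y\le y'$, but $y$ is positive and $y'$ is negative. This contradiction proves the claim.

*The cost.* Put $k=d-8$ and $k_1=\min(k,\lfloor n^{0.3}\rfloor)$. Run a round with $K=n^{0.6}$. By Lemma 2 in dimension $k_1$, it leaves $O(N/k_1)$ points. Continue with a round with $K=n^{0.4}$. By Lemma 2 in dimension $k$, the number of points now left is at most

$$\frac N{k(m-1)+1}\exp\big(O(k^2/n+n^{-0.1})\big). \tag{5}$$

The summary, the answers and the labels of these points determine $f$.

Each round asks at most $N$ questions, and each yes removes at least $K$ points. Pad the answers with noes to length $N$. There are at most $(eN/Y)^Y$ such strings with at most $Y$ yeses. So the answers in the two rounds cost

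$$O\Big(\frac{N\log n}{n^{0.6}}\Big)\quad\text{and}\quad O\Big(\frac{N\log n}{k_1n^{0.4}}\Big)$$

bits. Since $k\le\sqrt n$ and $k/k_1=O(n^{0.2})$, these costs and the cost of the summary are all $o(N/k)$. Adding (5) proves the lemma. □

**Proof of Theorem 1:** Suppose $d=o(\sqrt n)$. Lemma 1 gives the lower bound. For the upper bound, we may pass to a subsequence on which $d$ is constant or tends to infinity. Section 2.3 covers the first case, and Lemma 5 the second.

If $d\ne o(\sqrt n)$, then $q\ge c\sqrt n$ on a subsequence, for some $c>0$. There $\rho\ge(1-O(q^{-2}))^n$ is bounded away from zero, so the formula fails by Lemma 1.

For $d\ge\sqrt n$, Lemma 1 gives the lower bound $\Omega(N/\sqrt n)$. The upper bound follows from Lemma 5, since $\mathcal F(n,d)\subseteq\mathcal F(n,\lfloor\sqrt n\rfloor)$. □

**Corollary 1** *A random Boolean function contains no 2-XOR with probability $2^{-(2/3+o(1))2^n}$. For every $m$ and $2\le d=o(\sqrt n)$, the VC-dimension of $\mathcal F(n,d)$ is $(1+o(1))N/q$.*

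**Proof:** The first statement is the case $m=d=2$. For the second, the free points in Lemma 1 are shattered, and the VC-dimension is at most $\log|\mathcal F(n,d)|$. □

### 2.5 Consequences for Augmented Naive Bayes

Functions without a 2-XOR have the lowest complexity under Zhang and Ling's measure. Nevertheless, almost all of them need a nearly complete network. Let $h$ denote the binary entropy function.

**Theorem 2** *(a) Every $f\in\mathcal F(n,2)$ is represented by an ANB with at most $n-2$ parents per node.*

*(b) Fix $d\ge2$, an integer $t\ge1$ and $0\le\varepsilon\le1/2$. Suppose that $\tau=(t+1)m^{-t}$ satisfies $\tau\le1/2$ and $h(\tau)+h(\varepsilon)<1/q$. Then, for all but a $2^{-\Omega(N)}$ fraction of $f\in\mathcal F(n,d)$, every ANB with at most $n-t-1$ parents per node misclassifies more than $\varepsilon N$ points.*

*(c) For every $m$, almost every $f\in\mathcal F(n,2)$ requires a node with at least $n-8$ parents. For $m=2$, this holds even if 1% of the points may be misclassified.*

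**Proof:** (a) Fix the values $z$ of the first $n-2$ attributes. The rows of the matrix $f(z,u,v)$ have nested positive sets. Number the columns by $\beta_z(v)\in\{1,\dots,m\}$ so that these sets are initial segments, and let $\alpha_z(u)$ be the size of the positive set of row $u$. Then $f(z,u,v)=+$ iff $\alpha_z(u)\ge\beta_z(v)$.

With a common normalizing constant $c$, put

$$p(z,u,v,+)=c\,2^{\alpha_z(u)-\beta_z(v)},\qquad p(z,u,v,-)=c.$$

This distribution classifies according to $f$. Its last two attributes are independent given $z$ and the class. So it factorizes over the complete acyclic graph with the arc between $A_{n-1}$ and $A_n$ removed.

(b) Fix one of the at most $2^{n^2}$ graphs, and order its attributes topologically. In the logarithm of the ratio in (1), the constant and the first $n-t$ terms together depend on only $n-t$ attributes. Each of the other $t$ terms also depends on at most $n-t$ attributes. So the logarithm lies in a fixed linear space of dimension at most $(t+1)m^{n-t}=\tau N$.

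As $g$ ranges over a $D$-dimensional space of real functions, the sets $\{g\ge0\}$ have VC-dimension at most $D$ (Dudley, 1978). On $N$ points there are therefore at most $\sum_{j\le D}\binom Nj$ such sets (Sauer, 1972). Thus each graph represents at most $2^{h(\tau)N}$ functions.

Each of these is within $\varepsilon N$ errors of at most $2^{h(\varepsilon)N}$ functions. Comparing with $|\mathcal F(n,d)|\ge2^{N/q}$ proves (b).

(c) Take $t=8$. For $m=2$, we have $h(9/256)+h(0.01)<0.22+0.09<1/3$. For $m\ge3$, take $\varepsilon=0$ and use $h(\tau)\le2\sqrt\tau=6/m^4<1/(2m-1)$. □

By Theorem 1, XOR tests of any fixed span admit $2^{\Omega(N)}$ functions. A different test on only four attributes admits far fewer.

**Theorem 3** *Only $2^{o(N)}$ functions have all their subfunctions of dimension at most 4 representable by Naive Bayes.*

**Proof:** Take a template on $[m]^{2k}$ that is safe for this class. For a point $x$ and $1\le i\le k<j\le2k$, obtain $x^{ij}$ by adding 1 modulo $m$ to coordinates $i$ and $j$.

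Suppose $x^{ij},x^{ij'},x^{i'j},x^{i'j'}$ are all free, with $i\ne i'$ and $j\ne j'$. They lie in one 4-dimensional subgrid. On it, the log-ratio $g$ of any Naive Bayes is a sum of functions of single attributes, so

$$g(x^{ij})+g(x^{i'j'})=g(x^{ij'})+g(x^{i'j}).$$

Labelling the two points on the left $+$ and the two on the right $-$ contradicts safety.

So the free entries of the $k\times k$ array $(x^{ij})$ contain no rectangle. Such a set has $O(k^{3/2})$ entries (Kővári et al., 1954). Averaging over $x$ gives $\sigma(2k)/m^{2k}=O(k^{-1/2})$. Apply Lemma 4 and let $k\to\infty$. □

## 3. Conclusions

We counted the nominal functions that pass the XOR tests for Naive Bayes. Excluding XORs of span at most $d$ leaves asymptotically $1/(d(m-1)+1)$ bits of freedom per example, and $d=o(\sqrt n)$ is the exact range of this formula. A large XOR forces a complex network, but the absence of XORs saves at most seven parents on a typical function.

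Some questions remain. We have not found the leading constant when $d$ is of order $\sqrt n$, nor shown that a typical XOR-free function resembles the construction in Table 1.

The corresponding count for 3-XORs, which are the obstruction for TAN, is also open, as are those for higher orders. For binary attributes, Lemma 4 reduces the count for $k$-XORs to finding the least total density of two disjoint sets that each meet every $k$-dimensional subcube. For a single set, periodic levels are not optimal when $k$ is large (Ellis et al., 2024), so different constructions are likely to be needed.

## References

Balogh, J., Treglown, A., & Wagner, A. Z. (2016). Applications of graph containers in the Boolean lattice. *Random Structures & Algorithms, 49*, 845–872.

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society, 53*, 370–418.

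Couceiro, M., Marichal, J.-L., & Waldhauser, T. (2012). Locally monotone Boolean and pseudo-Boolean functions. arXiv:1107.1161.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability, 6*, 899–929.

Ellis, D., Ivan, M.-R., & Leader, I. (2024). Turán densities for daisies and hypercubes. *Bulletin of the London Mathematical Society, 56*.

Falgas-Ravry, V., O'Connell, K., Strömberg, J., & Uzzell, A. (2016). Multicolour containers and the entropy of decorated graph limits. arXiv:1607.08152.

Falgas-Ravry, V., Räty, E., & Tomon, I. (2023). Dedekind's problem in the hypergrid. arXiv:2310.12946.

Jaeger, M. (2003). Probabilistic classifiers and the concepts they recognize. In *Proceedings of the twentieth international conference on machine learning*.

Johnson, J. R., & Talbot, J. (2010). Vertex Turán problems in the hypercube. *Journal of Combinatorial Theory A, 117*, 454–465.

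Kleitman, D. (1969). On Dedekind's problem: The number of monotone Boolean functions. *Proceedings of the American Mathematical Society, 21*, 677–682.

Kleitman, D., & Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*, 167–172.

Kostochka, E. A. (1976). Piercing the edges of the n-dimensional unit cube (in Russian). *Diskretnyi Analiz, 28*, 55–64.

Kővári, T., Sós, V. T., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum, 3*, 50–57.

Ling, C. X., & Zhang, H. (2002). The representational power of discrete Bayesian networks. *Journal of Machine Learning Research, 3*, 709–721.

Lubell, D. (1966). A short proof of Sperner's lemma. *Journal of Combinatorial Theory, 1*, 299.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications, 19*, 385–403.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the ACM-SIAM symposium on discrete algorithms*.

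Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A, 13*, 145–147.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research, 16*, 2725–2749.

Zhang, H., & Ling, C. X. (2001). Learnability of Augmented Naive Bayes in nominal domains. In *Proceedings of the eighteenth international conference on machine learning*.
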